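\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The Wisdom of the Crowd: A Short Proof]{The Wisdom of the Crowd and Higher-Order Beliefs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Aggregating beliefs, higher-order beliefs, limited correlation}

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Mueller-Frank and Pai that \emph{Population-Mean-Based Aggregation} (PMBA) recovers the state of the world in probability. The proof allows any finite number of states, arbitrary signal spaces, heterogeneous agents and limited correlation. It bounds the variance of a yes-or-no poll and then applies Jensen's inequality twice. One chain of inequalities thereby controls both the average belief and every agent's forecast of it, and it also yields a finite-sample error bound. Two examples delimit how the agents who supply forecasts may be selected.
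\end{abstract}

\maketitle

\section{Introduction}

A crowd can know something that none of its members knows. Extracting that knowledge is difficult for an outsider who cannot tell how the members formed their opinions: a widely held view may reflect good evidence, or merely a shared prior. Indeed, the beliefs of even infinitely many agents need not identify the state of the world.\footnote{See \citet{psm} and \citet{abs}.}

\citet{cmp}, henceforth CMP, showed that a little more information suffices. Their procedure, \emph{Population-Mean-Based Aggregation} (PMBA), asks everyone for a belief and asks a few agents to forecast the average belief. The forecasts reveal what the average would be in each state, and the principal picks the state that best matches the observed average. Their main result, Theorem~1, is that this works in large populations, even if agents are heterogeneous and their signals are somewhat correlated.\footnote{All numbering and comparisons refer to the version of CMP dated April 29, 2026.}

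The work in the proof comes from correlation. It makes the average noisier, and it also means that an agent's signal tells her something about other agents beyond what it tells her about the state. CMP treat these two effects by separate arguments. We show that one estimate handles both, and that this estimate is needed only for yes-or-no questions, to which the assumption on correlation applies as it stands.

The procedure, and the idea of inverting a linear relation between beliefs and forecasts, belong to CMP, who build on \citet{psm}. Our contribution is a shorter route to that relation. Section~\ref{sec:rellit} compares the two proofs and credits the classical tools involved.

\subsection{Summary of Model and Results}
We use the model of CMP unchanged. There are $L$ states, the agents share a prior that the principal does not know, and $L$ selected agents supply forecasts.
\begin{enumerate}
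\item \textbf{The short proof.} Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}. It uses no lemma and nothing from later sections.
\item \textbf{Selecting the agents.} PMBA requires the selected agents to have linearly independent beliefs, and CMP's proof holds these agents fixed as the sample grows. We prove the theorem for every such selection. Neither qualification can simply be dropped: under CMP's assumptions a valid selection may fail to exist, and a valid selection that changes with the sample size may keep producing errors.
\item \textbf{Finite samples.} The same inequalities bound the probability of error under limited correlation (Proposition~\ref{prop:finite}).
\end{enumerate}

The intuition is as follows. Ask everyone, ``Is your probability for this state above $t$?'' Given the state, the share who say yes is nearly deterministic. The average belief is the mean of these shares over $t$, so it is also nearly a function of the state. An agent who forecasts it is therefore, up to a small error, forecasting a function of the state, and such a forecast is linear in her belief. Each step takes an average, and averaging cannot increase mean squared error.

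\section{Population-Mean-Based Aggregation}\label{sec:pmba}
This section recalls the model and the procedure, states the theorem, and proves it.

\subsection{General Model and Notation}
The state $\theta$ takes values in $\Omega=\{\omega_1,\dots,\omega_L\}$, each with positive probability.\footnote{Positivity is implied by Assumption~\ref{ass:rank} below.} Each agent $i\in\{1,2,\dots\}$ sees a signal $s_i$ in a measurable space $(S,\mathcal F)$. The common prior $P$ is the joint law of the state and the signals. Agent $i$'s belief is the row vector $\mu_i$ with coordinates $\mu_{i,k}=P(\theta=\omega_k\mid s_i)$. For a sample of size $n$, put
\[
\hat\mu_n=\frac1n\sum_{i=1}^n\mu_i,\qquad
\alpha_{i,n}=\E[\hat\mu_n\mid s_i],\qquad
\bar\mu_n(\omega)=\E[\hat\mu_n\mid\theta=\omega].
\]
These are the average belief, agent $i$'s forecast of it, and its expected value in state $\omega$. As in CMP, the limits $\bar\mu(\omega)=\lim_n\bar\mu_n(\omega)$ are taken to exist. Let $M_n$ and $M$ be the $L\times L$ matrices whose $k$th rows are $\bar\mu_n(\omega_k)$ and $\bar\mu(\omega_k)$. We write $\|\cdot\|$ for the Euclidean norm.

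\subsection{PMBA Procedure}
The following are CMP's three assumptions, with their numbering.

\begin{assumption}\label{ass:corr}
The prior has two properties.
\begin{enumerate}
\item Imperfect information: for each $i$, the laws of $s_i$ in the different states have the same null sets.
\item Limited correlation: for each $\epsilon>0$ there is an integer $n(\epsilon)$ such that every agent $i$ has a set $N_i$ of at most $n(\epsilon)$ agents with
\[
\bigl|\Cov\bigl(\one\{s_i\in E\},\one\{s_j\in E'\}\mid\theta=\omega\bigr)\bigr|\le\epsilon
\]
for all $j\notin N_i$, all $E,E'\in\mathcal F$ and all $\omega\in\Omega$.
\end{enumerate}
\end{assumption}

The covariance here is a joint probability minus the product of its marginals, which is how CMP write it. We summarize part (2) by the numbers
\[
\delta_n=\inf_{\epsilon>0}\Bigl(\epsilon+\frac{n(\epsilon)}{n}\Bigr),
\]
which tend to zero because $\limsup_n\delta_n\le\epsilon$ for every $\epsilon>0$.

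\begin{assumption}\label{ass:sep}
The vectors $\bar\mu(\omega_1),\dots,\bar\mu(\omega_L)$ are distinct.
\end{assumption}

\begin{assumption}\label{ass:rank}
For each $i$, the support of $\mu_i$ contains $L$ linearly independent vectors.
\end{assumption}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Procedure 1.} Population-Mean-Based Aggregation (CMP)
\begin{enumerate}
\item Collect the agents' beliefs and compute $\hat\mu_n$.
\item Choose a list $I$ of $L$ agents whose beliefs, stacked as rows, form an invertible matrix $\bm\mu$.
\item Collect the forecasts $\alpha_{i,n}$ of these agents, and stack them in the same order to form $\bm\alpha_n$.
\item Announce a state $\hat\omega_n$ whose row in $\bm\mu^{-1}\bm\alpha_n$ is nearest to $\hat\mu_n$.
\end{enumerate}
\end{minipage}}
\end{center}

The list $I$ may depend on the realized beliefs in any measurable way. As in CMP's proof, it is held fixed as $n$ grows.\footnote{Requiring its members to be among the first $n$ agents changes nothing in the limit: the probability that a list is chosen and contains an index above $n$ tends to zero.} The procedure has an output only when its second step is completed, and we call this event $F$. For instance, the principal can go through the agents in order and keep each one whose belief is outside the span of those already kept. This rule completes the step whenever any rule can.

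\begin{theorem}[CMP, Theorem 1]\label{thm:main}
Under Assumptions~\ref{ass:corr}--\ref{ass:rank}, PMBA recovers the true state in probability. That is, for every selection $I$,
\[
P\bigl(F\cap\{\hat\omega_n\ne\theta\}\bigr)\longrightarrow0 .
\]
In particular, $P(\hat\omega_n=\theta)\to1$ for every selection that meets the procedure's rank requirement almost surely.
\end{theorem}

The proof uses only Assumptions~\ref{ass:corr}(2) and~\ref{ass:sep}. The other assumptions concern the event $F$, to which we return in Section~\ref{sec:select}.

\subsection{The Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
\textbf{Step 1: Polls.} A \emph{poll} is a share $\frac1n\sum_{i\le n}\one\{s_i\in E_i\}$ with $E_i\in\mathcal F$. Its variance in a given state is the average of $n^2$ covariances of the kind in Assumption~\ref{ass:corr}(2). None exceeds $1$, and at most $n\cdot n(\epsilon)$ exceed $\epsilon$. So in every state, every poll has variance at most $\delta_n$.

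\textbf{Step 2: Averaging.} Let $V(t)$ be the vector of the $L$ polls $\frac1n\sum_{i\le n}\one\{\mu_{i,k}>t\}$, and let $R_n=\hat\mu_n-\bar\mu_n(\theta)$. We have $x=\int_0^1\one\{x>t\}\,dt$ for $x\in[0,1]$, and $\E[\bar\mu_n(\theta)\mid s_i]=\mu_iM_n$ by the definition of $\mu_i$. Hence
\begin{equation}\label{eq:identities}
R_n=\int_0^1\bigl(V(t)-\E[V(t)\mid\theta]\bigr)\,dt,
\qquad
\alpha_{i,n}-\mu_iM_n=\E[R_n\mid s_i].
\end{equation}
Apply Jensen's inequality to each identity, and then use Step~1. For every agent $i$,
\begin{equation}\label{eq:chain}
\E\|\alpha_{i,n}-\mu_iM_n\|^2
\;\le\;\E\|R_n\|^2
\;\le\;\int_0^1\E\bigl\|V(t)-\E[V(t)\mid\theta]\bigr\|^2dt
\;\le\;L\delta_n .
\end{equation}

\textbf{Step 3: State identification.} Fix a nonrandom list $J$. On the event $F_J=F\cap\{I=J\}$, the matrix $\bm\mu^{-1}$ exists and does not depend on $n$. So on this event, \eqref{eq:chain} gives
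\[
\bm\mu^{-1}\bm\alpha_n=M_n+\bm\mu^{-1}(\bm\alpha_n-\bm\mu M_n)\to M
\qquad\text{and}\qquad
\hat\mu_n\to\bar\mu(\theta)
\]
in probability. The distance from the row for $\omega$ to $\hat\mu_n$ thus tends in probability to $\|\bar\mu(\omega)-\bar\mu(\theta)\|$, which by Assumption~\ref{ass:sep} is zero exactly when $\omega=\theta$. Therefore $P(F_J\cap\{\hat\omega_n\ne\theta\})\to0$. Summing over the countably many $J$, by dominated convergence with $\sum_JP(F_J)\le1$, proves the theorem.
\end{proof}

\begin{remark}
The first inequality in \eqref{eq:chain} holds for every prior, and it has a converse. Since $\E[R_n\mid\theta]=0$ and $\|\mu_i\|\le1$, the second identity in \eqref{eq:identities} gives
\[
\E\|R_n\|^2=\E\langle\hat\mu_n,R_n\rangle
=\frac1n\sum_{i=1}^n\E\langle\mu_i,\alpha_{i,n}-\mu_iM_n\rangle
\le\frac1n\sum_{i=1}^n\E\|\alpha_{i,n}-\mu_iM_n\|.
\]
So the average belief concentrates given the state if and only if the average error in the linear relation $\alpha_{i,n}\approx\mu_iM_n$ vanishes. This is why one estimate serves both purposes.
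\end{remark}

\section{Extensions}\label{sec:ext}
We now look more closely at the selection of agents. Section~\ref{sec:select} asks when a valid selection exists, and Section~\ref{sec:finite} lets it vary with the sample size. Proofs are in Appendix~\ref{app:proofs} and examples in Appendix~\ref{app:examples}.

\subsection{Existence of a Full-Rank Selection}\label{sec:select}
CMP's proof asserts that Assumption~\ref{ass:rank} guarantees $L$ agents with linearly independent beliefs. That assumption concerns possible beliefs, however, while the procedure needs realized ones. In Example~\ref{ex:rank}, all three assumptions hold, yet with probability at least $1/2$ no valid selection exists in the entire population. No proof can therefore remove $F$ from Theorem~\ref{thm:main}.

The assertion is correct when agents have identically distributed signals, or come in finitely many types, even if their signals are correlated.

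\begin{claim}\label{cl:exist}
Suppose Assumptions~\ref{ass:corr} and~\ref{ass:rank} hold, and infinitely many agents have the same state-conditional signal distributions. Then almost surely some $L$ agents have linearly independent beliefs.
\end{claim}

If Assumption~\ref{ass:sep} also holds, going through the agents in order thus gives $P(\hat\omega_n=\theta)\to1$.

\subsection{Finite-Sample Performance}\label{sec:finite}
Because \eqref{eq:chain} holds for every $n$, it gives an explicit guarantee. Let $\Delta_n$ be the smallest distance between two different rows of $M_n$.

\begin{proposition}\label{prop:finite}
Suppose Assumption~\ref{ass:corr}(2) holds, and fix $n$ with $\Delta_n>0$. Fix a nonrandom set $C$ of $m$ agents and a number $\kappa>0$. Let $G$ be the event that the selected agents belong to $C$ and that $\bm\mu^{-1}$ exists and has operator norm at most $\kappa$. Then
\[
P\bigl(G\cap\{\hat\omega_n\ne\theta\}\bigr)\le\frac{4L\,(1+\kappa\sqrt m)^2\,\delta_n}{\Delta_n^2}.
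\]
\end{proposition}

For conditionally independent signals one can take $N_i=\{i\}$, so that $\delta_n=1/n$.

The selection, $C$ and $\kappa$ may all depend on $n$ here. Under Assumption~\ref{ass:sep}, $\Delta_n$ has a positive limit, so $P(\hat\omega_n=\theta)\to1$ whenever $P(G)\to1$ and $m\kappa^2\delta_n\to0$. Some restriction is needed. In Example~\ref{ex:drift}, the two most recent agents always form a valid selection, but using them leaves an error probability bounded away from zero.

\section{Related Literature and Conclusions}\label{sec:rellit}
We first compare our argument with its closest predecessor, and then turn to the wider literature.

The only earlier proof of Theorem~\ref{thm:main} in this generality that we know of is CMP's, in their Appendix~A. Before the final inversion it has three parts.
\begin{enumerate}
\item[(a)] Limited correlation is extended from events to beliefs, by an approximation with simple functions that is invoked but not carried out.
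\item[(b)] A sum of covariances is split into neighbors and non-neighbors, which gives a law of large numbers.
\item[(c)] Each forecast is expanded by conditioning on both the signal and the state. The population is split a second time, around the forecaster, and a limit is taken inside the conditional expectation.
\end{enumerate}
Part (c) needs further justification, since the law of large numbers is proved conditional on the state alone, and non-neighbors are only approximately independent of the forecaster.

We keep CMP's inversion, and we keep the count in (b), applied only to indicators. Parts (a) and (c) are replaced by the two identities in \eqref{eq:identities}. As a result, the proof needs no covariance inequality for general random variables, never conditions on a signal and the state together, and uses the dependence structure once.

The tools are classical. Writing a random variable as an integral of threshold indicators is the device behind the covariance identity of \citet{hoeffding} and the mixing inequalities of \citet{rio}. Bounding the variance of a vote share by an average covariance is standard in jury theorems with correlated voters; see \citet{ladha} and \citet{pivato}. That conditional expectation contracts mean squares is a textbook fact.

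The use of forecasts about others to identify the state was developed by \citet{psm}; see also \citet{wmh}. Under conditional independence, an agent's forecast of another agent's report is exactly linear in her belief. \citet{libgober} uses this to recover the information structure by regression, and notes that PMBA needs as many distinct observed beliefs as there are states. \citet{kong} uses it for two states, and obtains vanishing regret with many conditionally i.i.d.\ forecasters. Exact linearity can fail under limited correlation, and \eqref{eq:chain} bounds the failure. Finally, Section~4 of CMP gives finite-sample bounds for a regression version of PMBA under independence assumptions, whereas Proposition~\ref{prop:finite} concerns the original procedure and allows correlation.

In sum, once the average belief is nearly determined by the state, Bayesian forecasts of it are automatically nearly linear in beliefs. Limited correlation is needed only to make polls accurate.

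\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2017)]{abs}
Arieli, I., Y.~Babichenko, and R.~Smorodinsky (2017): ``When Is the Crowd Wise?'' SSRN working paper 3083608.

\bibitem[Chen, Mueller-Frank, and Pai(2026)]{cmp}
Chen, Y.-C., M.~Mueller-Frank, and M.~M. Pai (2026): ``The Wisdom of the Crowd and Higher-Order Beliefs,'' arXiv:2102.02666, version dated April 29, 2026; first posted February 2021.

\bibitem[Hoeffding(1940)]{hoeffding}
Hoeffding, W. (1940): ``Ma{\ss}stabinvariante Korrelationstheorie,'' \emph{Schriften des Mathematischen Instituts und des Instituts f\"ur Angewandte Mathematik der Universit\"at Berlin}, 5.

\bibitem[Kong(2024)]{kong}
Kong, Y. (2024): ``Peer Expectation in Robust Forecast Aggregation: The Possibility/Impossibility,'' arXiv:2402.06062.

\bibitem[Ladha(1992)]{ladha}
Ladha, K.~K. (1992): ``The Condorcet Jury Theorem, Free Speech, and Correlated Votes,'' \emph{American Journal of Political Science}, 36, 617--634.

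\bibitem[Libgober(2023)]{libgober}
Libgober, J. (2023): ``Identifying Wisdom (of the Crowd): A Regression Approach,'' arXiv:2105.07097.

\bibitem[Pivato(2017)]{pivato}
Pivato, M. (2017): ``Epistemic Democracy with Correlated Voters,'' \emph{Journal of Mathematical Economics}, 72, 51--69.

\bibitem[Prelec et~al.(2017)]{psm}
Prelec, D., H.~S. Seung, and J.~McCoy (2017): ``A Solution to the Single-Question Crowd Wisdom Problem,'' \emph{Nature}, 541, 532--535.

\bibitem[Rio(1993)]{rio}
Rio, E. (1993): ``Covariance Inequalities for Strongly Mixing Processes,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 29, 587--597.

\bibitem[Wilkening et~al.(2022)]{wmh}
Wilkening, T., M.~Martinie, and P.~D.~L. Howe (2022): ``Hidden Experts in the Crowd: Using Meta-Predictions to Leverage Expertise in Single-Question Prediction Problems,'' \emph{Management Science}, 68, 487--508.

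\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:ext}}\label{app:proofs}

\subsection{Proof of Claim~\ref{cl:exist}}
Discard the other agents and renumber, which preserves Assumption~\ref{ass:corr}. In each state, all remaining beliefs have the same law. Take $L$ linearly independent points in the support of $\mu_1$. By continuity of the determinant, they have open neighborhoods $U_1,\dots,U_L$ such that any choice of one point from each is linearly independent.

Fix $k$ and $\omega$. Since $P(\mu_1\in U_k)>0$, Assumption~\ref{ass:corr}(1) gives $q:=P(\mu_1\in U_k\mid\theta=\omega)>0$. In state $\omega$, the poll $\frac1n\sum_{i\le n}\one\{\mu_i\in U_k\}$ has mean $q$ and variance at most $\delta_n$. By Chebyshev's inequality, it is zero with probability at most $\delta_n/q^2\to0$. Hence almost surely each $U_k$ contains some agent's belief. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}
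Put
\[
Z=\|R_n\|+\kappa\Bigl(\sum_{i\in C}\|\alpha_{i,n}-\mu_iM_n\|^2\Bigr)^{1/2}.
\]
On $G$, the second term bounds the Frobenius norm of $\bm\mu^{-1}\bm\alpha_n-M_n=\bm\mu^{-1}(\bm\alpha_n-\bm\mu M_n)$, and hence the norm of each of its rows. So the distance from the recovered row for $\omega$ to $\hat\mu_n$ is at most $Z$ if $\omega=\theta$, and at least $\Delta_n-Z$ otherwise. An error on $G$ therefore requires $Z\ge\Delta_n/2$. By \eqref{eq:chain} and the triangle inequality for root mean squares, $\E Z^2\le(1+\kappa\sqrt m)^2L\delta_n$. Markov's inequality for $Z^2$ gives the bound. \qed

\section{Counterexamples on the Selection of Agents}\label{app:examples}

In both examples the states are equally likely, signals are conditionally independent, and each agent has the same finite set of possible signals in every state. Thus Assumption~\ref{ass:corr} holds.

\begin{example}[No valid selection]\label{ex:rank}
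Let $L=3$. In state $\omega_k$, a coin lands heads with probability $k/4$. Agent $i$ privately sees two tosses with probability $2^{-i-1}$, regardless of the state, and one toss otherwise. Her beliefs after H, T and HH are
\[
\tfrac16(1,2,3),\qquad\tfrac16(3,2,1),\qquad\tfrac1{14}(1,4,9).
\]
The three integer vectors have determinant $-8$, so Assumption~\ref{ass:rank} holds. The first coordinate of $\bar\mu(\omega_k)$ is $\frac k4\cdot\frac16+(1-\frac k4)\cdot\frac12=\frac12-\frac k{12}$, so Assumption~\ref{ass:sep} holds. But with probability at least $1-\sum_{i\ge1}2^{-i-1}=\frac12$, everyone sees a single toss. The population then holds at most two distinct beliefs, and no three agents give an invertible matrix.
\end{example}

\begin{example}[A selection that changes with $n$]\label{ex:drift}
Let $\Omega=\{-1,1\}$. With probability $1-q_i$, regardless of the state, agent $i$ sees $s_i=0$. Otherwise she sees $\theta$ with probability $(1+c_i)/2$ and $-\theta$ with probability $(1-c_i)/2$. Take
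\[
(q_i,c_i)=\bigl(1,\tfrac12\bigr)\ \text{ for odd } i,
\qquad
(q_i,c_i)=\bigl(\tfrac12,\tfrac12+2^{-i}\bigr)\ \text{ for even } i.
\]
Beliefs, forecasts and the rows of $\bm\mu^{-1}\bm\alpha_n$ all have coordinates summing to one. We represent each by its coordinate for state $1$ minus its coordinate for state $-1$, which rescales all distances by the same factor.

Agent $i$'s belief is then $x_i=c_is_i$. It is not constant, so Assumption~\ref{ass:rank} holds. Moreover $\E[x_i\mid\theta]=v_i\theta$ with $v_i=q_ic_i^2$, and $\bar v_n:=\frac1n\sum_{i\le n}v_i\to\frac3{16}$, so Assumption~\ref{ass:sep} holds. By conditional independence, the forecast of agent $i\le n$ is
\[
a_i=x_i\Bigl(\bar v_n+\frac{1-v_i}{n}\Bigr).
\]

Select agents $n-1$ and $n$, and call the odd one $A$ and the even one $B$. Their beliefs always differ, so the selection is always valid. PMBA draws the line through $(x_A,a_A)$ and $(x_B,a_B)$ and compares its values at $1$ and $-1$ with the average belief. When $s_A=s_B=1$, the slope of this line is
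\[
b_n=\bar v_n+\frac{2^B}{n}\Bigl(c_B(1-v_B)-\frac38\Bigr)\longrightarrow\infty,
\]
because the term in parentheses tends to $\frac1{16}$. The values at $1$ and $-1$ are $a_A+b_n/2$ and $a_A-3b_n/2$. Since $a_A$ and the average belief lie in $[-1,1]$, PMBA announces state $1$ once $b_n>4$. For large $n$ it therefore errs on the event $\{\theta=-1,\ s_A=s_B=1\}$, whose probability tends to $\frac12\cdot\frac14\cdot\frac18=\frac1{64}$.
\end{example}

\end{document}
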